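# Sharp coupling requirements for the single-node description of tree networks of excitable elements

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly coupled tree of excitable elements with noisy peripheral inputs can be described by one node with rescaled current and noise intensity. We ask how large the coupling $\kappa$ must be for this description to hold, on trees of $N$ nodes and arbitrary shape in which every branching node has $d$ children. For linearly coupled phase-model nodes, the predicted threshold current is correct up to $O(\kappa^{-2/3})$, uniformly in size and shape, and this exponent is optimal. The noise-induced firing rate of the same nodes is far more demanding. At fixed subthreshold input and noise intensity, a large synchronized tree fires faster than predicted by a factor $\exp[(\gamma+o(1))\mathcal W/(N\kappa)]$, where $\mathcal W$ is the Wiener index of the tree and $\gamma>0$ is explicit. The coupling beyond which the prediction is accurate is therefore at least of order $N\log N$, and regular trees attain this order. For smooth bounded nodal models with gating variables, $\kappa\gg\mathcal W/N$ suffices to predict even exponentially rare events of the mean voltage in a fixed time window. For a Hodgkin–Huxley-type node, cut off at extreme voltages, coupling of order $N\log N$ on regular trees does not suffice to predict the probability that the mean voltage rises by 60 mV in a short window.

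## Introduction

Networks of noisy excitable elements can fire collectively, with statistics that depend on the size and wiring of the network [1,2]. Sensory neurons with branched myelinated terminals are one example. Their nodes of Ranvier form a tree, and stimuli and noise enter only at its tips. Kromer, Khaledi-Nasab, Schimansky-Geier and Neiman [3] showed that a strongly coupled regular tree with $N$ nodes, $H$ of them peripheral, behaves as a single node with

$$I_{\rm eff}=\frac HN\,I,\qquad D_{\rm eff}=\frac H{N^2}\,D .$$

This law was later extended to random trees [4] and applied to information transmission [5]. It is derived for $\kappa\to\infty$ on a given tree, and the strong-coupling condition stated in Ref. [3] does not involve the tree size.

At finite coupling, the spread of the voltages shifts the drift of their mean. This mechanism is known from moment closures for globally coupled and annealed networks [2,6,7], and it has been bounded by contraction methods [8]. For gradient networks with equal noise at *every* node, the Eyring–Kramers formula gives escape rates, and it has been proved uniformly in size on rings [9,10]. Expanding its determinant suggests the form of our correction, whose logarithm resembles that of the two-dimensional Allen–Cahn equation [11]. Peripheral noise, however, is degenerate and breaks detailed balance. Extensions of the formula beyond the Gibbs case [12,13] concern a fixed system as the noise vanishes. Here the noise is fixed and the network grows.

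In the present paper we show that, for phase-model nodes on trees with constant branching, synchrony is not necessary for the threshold law and not sufficient for the rate law. The threshold current obeys the law at a coupling independent of the tree (Theorem 1). The noise-induced rate requires a coupling proportional to $N$ times the mean distance between nodes (Theorem 2). We then find the same coupling scale for the mean voltage of nodes with gating variables on finite time windows (Theorem 3).

## Model and Methods

### Trees and Nodal Models

Fix $d\ge2$. A *tree* will always be a rooted tree in which each non-peripheral node has exactly $d$ children. The root, $k=0$, is the central node. The tree is *regular* if all peripheral nodes lie in the same generation $G$. Since $(d-1)N=dH-1$,

$$R:=H/N=R_\infty+1/(dN)>1/2,\qquad R_\infty=(d-1)/d .$$

Let $L$ be the graph Laplacian, and let $p_k=1$ at peripheral nodes and $p_k=0$ elsewhere. With unit capacitance, the model of Ref. [3] reads

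$$dV_k=[f(V_k,u_k)-\kappa(LV)_k+Ip_k]\,dt+\sqrt{2D}\,p_k\,dW_k,\qquad \dot u_k=g(V_k,u_k), \tag{1}$$

where $I\ge0$ and the $W_k$ are independent Brownian motions. The single-node description is

$$dv=[f(v,u)+RI]\,dt+\sqrt{2\varepsilon}\,dB,\qquad \dot u=g(v,u),\qquad \varepsilon=DR/N. \tag{2}$$

We use two classes of nodes.

*Phase nodes* have no gating variable $u$. The function $f$ is smooth and $2\pi$-periodic, with mean $\bar f>0$. Its minimum $-I_b<0$ is attained at one point $v_*$ per period, and $f''(v_*)>0$. A spike is an advance by $2\pi$. The standard example is the active rotator $f=\omega-\sin V$, $0<\omega<1$. The coupling remains linear, as in Eq. (1).

*Gated nodes* have functions $f,g$ that are bounded together with their first three derivatives. Both biophysical models of Ref. [3] belong to this class after a smooth cut-off outside $|V|\le200$ mV and outside the natural range of the gates.

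Constants $c,C>0$ may change from line to line. They never depend on the tree or on $\kappa$.

### Firing Rate and Threshold Current

For phase nodes, solutions driven by the same noise stay ordered, and adding $2\pi$ to every node maps solutions to solutions. Hence $2\pi+\mathbb E\max_kV_k(t)$ is subadditive when $V(0)=0$. Differences between nodes stay bounded in mean square. The firing rate of the central node,

$$r=\lim_{t\to\infty}\mathbb EV_0(t)/(2\pi t),$$

therefore exists and is shared by all nodes.

A single phase node with noise intensity $\varepsilon$ and periodic drift $b$ of positive mean has the rate $r[b]$ given by Stratonovich's formula [14],

$$\frac1{r[b]}=\int_0^{2\pi}w(x)\,dx,\qquad w(x)=\frac1\varepsilon\int_0^\infty\exp\Big(-\frac1\varepsilon\int_{x-t}^xb\Big)dt. \tag{3}$$

The prediction of Eq. (2) is $r_1=r[f+RI]$.

For $D=0$, let $I_{\rm th}$ be the supremum of the currents at which Eq. (1) has an equilibrium. A solution started with all nodes at a zero of $f$ is nondecreasing. It either converges to an equilibrium, so that $r=0$, or gains $2\pi$ at every node, so that $r>0$. Thus $I_{\rm th}$ marks the onset of repetitive firing. Its predicted value is $I_b/R$.

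### Measures of Synchrony

Write $\langle x\rangle=N^{-1}\sum_kx_k$ and $\|x\|^2=\langle x^2\rangle$, with products and functions taken componentwise. Let $P$ be the projection onto vectors of zero mean, $L^+$ the pseudo-inverse of $L$, and $\lambda$ the smallest positive eigenvalue of $L$.

If $\langle x\rangle=0$, the increment of $L^+x$ across a link equals the sum of $x$ over the subtree beyond that link. Moreover, $x\cdot L^+x$ is the sum of the squared increments. Put $\chi=p-R$, and suppose the subtree rooted at $k$ has $n_k$ nodes, $\ell_k$ of them peripheral. The sum of $\chi$ over this subtree is

$$\ell_k-Rn_k=\frac{H-\ell_k}{dH-1}\in[0,1]. \tag{4}$$

In particular, $\langle\chi L^+\chi\rangle\le1$.

Two quantities will govern the stochastic dynamics:

$$\eta=\frac1{\kappa\lambda},\qquad \Lambda=\frac1R\sum_kp_kL^+_{kk}.$$

The first is the longest relaxation time of a non-uniform mode. To interpret the second, consider the linear process

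$$dZ=-\kappa LZ\,dt+\sqrt{2D}\,P(p\,dW),\qquad Z_0=0 .$$

Its covariance increases to a limit bounded by $DL^+/\kappa$. The limiting variances $\sigma_k^2$ satisfy

$$\sigma^2:=\langle\sigma_k^2\rangle=\varepsilon\Lambda/\kappa,\qquad \sigma_k^2\le D\eta. \tag{5}$$

The difference $PV-Z$ solves a linear equation with bounded forcing, so $\limsup_t\mathbb E\|PV\|^2\le2D\eta+C\eta^2$. We therefore call a sequence of trees *synchronized* if $\eta\to0$.

## Results

### Onset of Firing in Noise-Free Trees

We begin with $D=0$, where no condition on $\eta$ is needed.

**Theorem 1.** *For phase nodes, let $K=\frac12\max|f''|$. Every tree satisfies, for every $\kappa>0$,*

$$0\le\frac NHI_b-I_{\rm th}\le32\,(KI_b^4)^{1/3}\,\kappa^{-2/3}.$$

*For every sufficiently large $\kappa$, there is a tree for which the difference is at least $c\,\kappa^{-2/3}$.*

*Proof.* Summing the equilibrium equations gives $IH=-\sum_kf(V_k)\le NI_b$, which is the left inequality.

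For the right inequality put $q=(KI_b^4)^{1/3}\kappa^{-2/3}$ and $I=I_b/R-32q$. We may assume $I>0$, so $q<I_b$. It suffices to find a supersolution $v_*+x$, meaning

$$\kappa Lx\ge f(v_*+x)+Ip .$$

We use the bound $f(v_*+x)\le-I_b+Kx^2$ and distinguish two cases.

If $qH<I_b$, take $x=IL^+\chi/\kappa$. By Eq. (4), $|x_k|\le IN/\kappa\le4I_b^2/(\kappa q)$, so $Kx_k^2\le16q$. The required inequality becomes $f(v_*+x)+RI\le0$, and it holds because $R>1/2$.

If $qH\ge I_b$, prescribe the current from each node to its parent as

$$j_k=\max(j_*-q\ell_k,0),\qquad j_*=\frac{I_b-q}{d-1}.$$

Then $j_0=0$. Set $x_0=0$ and $x_k=x_{{\rm parent}(k)}+j_k/\kappa$. The numbers $\ell_k$ increase strictly towards the root, so a path to the root contains at most $I_b/q$ nonzero currents. Hence $0\le x_k\le I_b^2/(\kappa q)$ and $f(v_*+x_k)\le-I_b+q$. At a branching node,

$$\kappa(Lx)_k=j_k-\sum_{i\ {\rm child\ of}\ k}j_i\ \ge-(d-1)j_*=-I_b+q .$$

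This is immediate if some $j_i$ vanishes, and otherwise it follows from $\ell_k=\sum_i\ell_i$. At a peripheral node, $\kappa(Lx)_k\ge j_*-q\ge-I_b+q+I$, because $I\le dI_b/(d-1)-3q$.

For sharpness, take a comb whose $M=\lceil\kappa^{2/3}\rceil$ branching nodes form a path starting at the root, so $N=dM+1$. Suppose it has an equilibrium $V$ at current $I$, and put $a=I_b-RI$. We must show $a\ge c\kappa^{-2/3}$. This is clear unless $I\ge I_b/2$ and $Na\le I/(4d)$, so assume both.

The numbers $\rho_k=f(V_k)+I_b$ are nonnegative and sum to $Na$, and $\kappa LV=I\chi+\rho-a$. Sum this identity over a subtree with $\ell_k\le H/2$. Equation (4) gives

$$\frac I{4d\kappa}\le V_k-V_{{\rm parent}(k)}\le\frac{2I}\kappa .$$

Along the outer half of the path, the voltages thus have spacing of order $1/\kappa$ and total range $O(\kappa^{-1/3})$. At least $cM$ of them lie at distance $cM/\kappa$ or more from $v_*+2\pi\mathbb Z$. Since the minimum of $f$ is nondegenerate, $Na\ge cM^3/\kappa^2\ge c$. ∎

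### Noise-Induced Firing

Now fix $D>0$ and a subthreshold current $I$. We assume that $f+R_\infty I$ has exactly two zeros per period, both simple: a resting state $v_r$ and the next zero above it, the saddle $v_s$. Put

$$\gamma=\tfrac12[f'(v_s)-f'(v_r)]>0 .$$

For the active rotator, $\gamma=\sqrt{1-(\omega+R_\infty I)^2}$.

**Theorem 2.** *For phase nodes under these assumptions, there are $\eta_0,N_0,C$ such that every tree with $N\ge N_0$ and $\eta\le\eta_0$ satisfies*

$$\Big|\ln\frac r{r_1}-\frac{\gamma\Lambda}\kappa\Big|\le C\Big(\eta+\frac1{\ln N}\Big)\frac\Lambda\kappa. \tag{6}$$

The proof is given in the next subsection. The voltage spread acts as an additional current $\sigma^2f''/2$. Although this current is small, its effect on the rate is measured against $\varepsilon$, and $\sigma^2/\varepsilon=\Lambda/\kappa$.

The quantity $\Lambda$ is essentially determined by the Wiener index $\mathcal W$, the sum of the distances over all unordered pairs of nodes. The following estimates are proved in the Supplementary Material.

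**Lemma.** *Uniformly over trees, as $N\to\infty$,*

$$|\Lambda-\mathcal W/N|\le2N,\qquad 1/\lambda\le\mathcal W/N,\qquad \Lambda\ge(1-o(1))\,N\log_dN .$$

*Regular trees satisfy $\Lambda\le N(G+1)$ and $1/\lambda\le N$.*

For a tolerance $\delta>0$, let $\kappa_\delta$ be the infimum of those $\kappa'$ for which $|\ln(r/r_1)|\le\delta$ at all $\kappa\ge\kappa'$.

**Corollary.** *Under the assumptions of Theorem 2, for small $\delta$ and large $N$, every tree satisfies*

$$\kappa_\delta=\Big[1+O\Big(\delta+\frac1{\ln N}\Big)\Big]\frac{\gamma\,\mathcal W}{\delta N}\ \ge\ [1-O(\delta)-o(1)]\,\frac\gamma\delta\,N\log_dN .$$

*For regular trees, $\kappa_\delta\sim(\gamma/\delta)N\log_dN$ for every fixed $\delta>0$. Regular trees with $N\ll\kappa\ll N\log N$ are synchronized, yet $r/r_1\to\infty$.*

*Proof.* For $\kappa\ge\gamma\Lambda/(2\delta)$ and large $N$, the Lemma gives $\eta\le4\delta/\gamma$. On regular trees it gives $\eta=O(1/\ln N)$ in the same range. Equation (6) thus applies throughout this range and locates $\kappa_\delta$. The last claim follows from Eq. (6) and $\eta\le N/\kappa$. ∎

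Other shapes need much stronger coupling. For a comb, $\kappa_\delta$ is of order $N^2$. For a uniformly random full binary plane tree, $\mathcal W/N^{5/2}$ converges in law to a positive random variable [15], so $\kappa_\delta$ is of order $N^{3/2}$ in probability.

### Derivation of the Corrected Effective Node

We enclose the network rate between the rates of two single nodes. No stationary density is needed. Define the smoothed drift

$$\tilde f(v)=\langle\mathbb Ef(v+\sigma_k\xi)\rangle,$$

where $\xi$ is a standard Gaussian variable.

**Proposition.** *Fix a phase node and a current $I$. There are $\eta_0$ and $C$, independent of $D$, with the following property. If $0<D\le N$, $\eta\le\eta_0$ and $\Delta:=C(\eta\sigma^2+1/\kappa)<\bar f$, then*

$$r[\tilde f+RI-\Delta]\le r\le r[\tilde f+RI+\Delta]. \tag{7}$$

*Proof. Step 1: a comparison criterion.* The function $w$ in Eq. (3) satisfies $\varepsilon w'+bw=1$ and $w\ge1/\max|b|$. Hence $|\varepsilon w'|\le2w\max|b|$. A primitive $\Phi$ of $w$ equals $x/(2\pi r[b])$ plus a bounded function.

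Let $X$ be an Itô process with drift $\mu$ and quadratic variation rate $2\varepsilon\nu$. The drift of $\Phi(X)$ is $1+w(\mu-b)+\varepsilon w'(\nu-1)$. It is at most $1$ if

$$\mu+2|\nu-1|\max|b|\le b(X). \tag{8}$$

In that case $\mathbb EX_t/(2\pi t)$ is asymptotically at most $r[b]$. Likewise, $\mu-2|\nu-1|\max|b|\ge b(X)$ gives the opposite bound. The stochastic integrals below have square-integrable coefficients, so taking expectations is justified.

*Step 2: a corrected mean voltage.* Put $v=\langle V\rangle$ and $y=PV$. Then

$$dv=[\langle f(v+y)\rangle+RI]\,dt+\sqrt{2D}\,\langle p\,dW\rangle,$$

$$dy=[-\kappa Ly+Pf(v+y)+I\chi]\,dt+\sqrt{2D}\,P(p\,dW),$$

and their covariation rate is $2D\chi/N$. Following the perturbed test function method [16], define

$$\psi(v,y)=\int_0^\infty\mathbb E\big\langle f(v+e^{-\kappa Lt}y+Z_t)-f(v+Z_t)\big\rangle\,dt,\qquad Y(y)=\frac{\langle yL^+y\rangle}{2\kappa}.$$

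If $\mathcal A$ is the generator of $Z$, acting on the variable $y$, then

$$\mathcal A\psi=\tilde f(v)-\langle f(v+y)\rangle,\qquad \mathcal AY=\sigma^2-\|y\|^2. \tag{9}$$

We use the process $X=v+\Psi$, where $\Psi=\psi\pm\vartheta Y$ and $\vartheta\in(0,1]$ will be chosen below. The term $Y$ serves to give the error a definite sign at every point of state space.

Let $S=\|y\|^2+\sigma^2$, and let $\nabla_x$ denote the $y$-derivative in a direction $x$ of zero mean. We claim that

$$|\Psi|+|\partial_v\Psi|+|\partial_v^2\Psi|\le C\eta S,\qquad|\partial_v\Psi|\le C\eta\sqrt S, \tag{10}$$

$$|\nabla_x\Psi|+|\nabla_x\partial_v\Psi|\le C\sqrt S\int_0^\infty\|e^{-\kappa Lt}x\|\,dt. \tag{11}$$

Indeed, $y_t=e^{-\kappa Lt}y$ has zero mean and norm at most $e^{-t/\eta}\|y\|$, while $\mathbb E\|Z_t\|^2\le\sigma^2$. In the integrand of $\partial_v^j\psi$ we may subtract $f^{(j+1)}(v)y_t$. What remains is bounded componentwise by $C|y_t|(|y_t|+|Z_t|)$, which gives the first estimate. The plain bound $C|y_t|$ gives the second. Equation (11) follows from

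$$\nabla_x\psi=\int_0^\infty\mathbb E\big\langle[f'(v+y_t+Z_t)-f'(v)]\,e^{-\kappa Lt}x\big\rangle\,dt$$

and its $v$-derivative. The function $Y$ obeys the same bounds, since $L^+x/\kappa=\int_0^\infty e^{-\kappa Lt}x\,dt$.

The integral in Eq. (11) is at most $\eta\|x\|$. For $x=\chi$, Cauchy–Schwarz and the spectral decomposition of $L$ also give

$$\Big(\int_0^\infty\|e^{-\kappa Lt}\chi\|\,dt\Big)^2\le\eta\int_0^\infty e^{t/\eta}\|e^{-\kappa Lt}\chi\|^2dt\le\frac\eta\kappa\langle\chi L^+\chi\rangle\le\frac\eta\kappa .$$

Both derivatives in the direction $\chi$ are therefore $O(\eta S+1/\kappa)$.

*Step 3: Itô's formula.* By Eq. (9), the drift of $X$ is

$$\begin{aligned}\mu={}&\tilde f(v)+RI\pm\vartheta(\sigma^2-\|y\|^2)+[\langle f(V)\rangle+RI]\,\partial_v\Psi+\varepsilon\,\partial_v^2\Psi\\&+\nabla_{Pf(V)}\Psi+I\,\nabla_\chi\Psi+\frac{2D}N\nabla_\chi\partial_v\Psi .\end{aligned}$$

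With $\nabla\Psi$ the Euclidean gradient in $y$, its quadratic variation is given by

$$\nu=(1+\partial_v\Psi)^2+\frac2R(1+\partial_v\Psi)\nabla_\chi\Psi+\frac NR\,|p\,\nabla\Psi|^2 .$$

We have $\|Pf(V)\|\le C\|y\|$ and $|\tilde f(X)-\tilde f(v)|\le C\eta S$. Equation (11) gives $N|\nabla\Psi|^2\le C\eta^2S$, and with Eq. (10) it gives $|\partial_v\Psi\,\nabla_\chi\Psi|\le C\eta^2S$.

Let $b_*=2\max|f|+I$, which bounds both drifts in Eq. (7). Collecting the estimates,

$$\big|\mu-\tilde f(X)-RI\mp\vartheta(\sigma^2-\|y\|^2)\big|+2b_*|\nu-1|\le C_1(\eta S+1/\kappa),$$

where $C_1$ does not depend on $\vartheta$. Choose $\vartheta=C_1\eta$. For the upper sign the terms in $\|y\|^2$ cancel, leaving

$$\mu+2b_*|\nu-1|\le\tilde f(X)+RI+2C_1\eta\sigma^2+C_1/\kappa .$$

This implies Eq. (8). The lower sign gives the opposite criterion. Finally, $\mathbb E(X-V_0)$ is bounded in time, so Eq. (7) follows. ∎

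*Proof of Theorem 2.* By Eq. (5) and Taylor's formula, $\tilde f=f+\sigma^2f''/2+O(\eta\sigma^2)$ at fixed $D$. Equation (3) shows that $r[b]$ increases with $b$. Hence $r$ lies between the two values of $r[b_1^\pm]$, where

$$b_\tau^\pm=f+RI+\tau\big(\tfrac12\sigma^2f''\pm\Delta'\big),\qquad \Delta'=C(\eta\sigma^2+1/\kappa),\qquad 0\le\tau\le1 .$$

Since $\sigma^2\le D\eta$ and $\lambda\le2$, these drifts differ from $f+R_\infty I$ by $O(\eta+1/N)$ in $C^1$. Differentiating Eq. (3) gives

$$\frac d{d\tau}\ln r[b_\tau^\pm]=\frac1\varepsilon\,\mathbb E_\tau\Big[\frac{\sigma^2}2\big(f'(x)-f'(x-t)\big)\pm\Delta't\Big].$$

Here $\mathbb E_\tau$ averages over $x$ modulo $2\pi$ and $t>0$, with weight proportional to $\exp(-\varepsilon^{-1}\int_{x-t}^xb_\tau^\pm)$.

The exponent has a unique, nondegenerate global maximum, at which $x-t$ and $x$ are the resting state and saddle of $b_\tau^\pm$. It decreases linearly for large $t$. Both properties are uniform for small $\eta$ and large $N$. By Laplace's method, the mean distance of $(x-t,x)$ from $(v_r,v_s)$ is $O(\eta+N^{-1/2})$. Integrating over $\tau$, we obtain

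$$\ln\frac{r[b_1^\pm]}{r_1}=\frac\Lambda\kappa\big[\gamma+O(\eta+N^{-1/2})\big]+O\Big(\frac N\kappa\Big).$$

The Lemma gives $N=O(\Lambda/\ln N)$, which completes the proof. ∎

### Nodes with Gating Variables

The ratio $\Lambda/\kappa$ also controls gated nodes. Fix $I$, $D>0$ and a window $[0,T]$, and start all nodes in the same state $(v_0,u_0)$. Let $\mathsf P$ be the law of the mean voltage $\langle V\rangle$ of the tree, and let $\mathsf Q$ be the law of $v$ in Eq. (2).

For a voltage path $v$, solve

$$\dot u=g(v,u),\qquad \dot u_2=g_uu_2+\tfrac12g_{VV},\qquad u(0)=u_0,\quad u_2(0)=0,$$

with derivatives evaluated along $(v,u)$. Put $F[v]=f(v,u)$ and $F_2[v]=\frac12f_{VV}+f_u\cdot u_2$, and define

$$\Gamma[v]=\frac12\int_0^TF_2[v]\,\big(\dot v-F[v]-R_\infty I\big)\,dt .$$

Taking a primitive of $F_2$ in the voltage and integrating by parts eliminates $\dot v$. Thus $\Gamma$ extends continuously to all continuous paths.

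**Theorem 3.** *Consider gated nodes on a sequence of trees with $N\to\infty$, $\eta\to0$ and $\Lambda/\kappa\to s<\infty$.*

*(a) For any events $A_N$ with $\mathsf Q(A_N)\ge e^{-aN}$, where $a$ is fixed,*

$$\mathsf P(A_N)/\mathsf Q(A_N)=\mathbb E_{\mathsf Q}\big[e^{s\Gamma}\mid A_N\big]+o(1).$$

*(b) Take the cut-off Hodgkin–Huxley-type node of Ref. [3], with $-80\le v_0\le-75$ mV and initial gates $0<m_0\le1/4$, $0<h_0\le1$. Let $A$ be the event that the path reaches $v_0+60$ mV. For every sufficiently small $T$ there is $c>0$ such that*

$$\liminf\mathsf P(A)/\mathsf Q(A)\ge e^{cs}.$$

The proof is in the Supplementary Material. By the Lemma, $\kappa\gg\mathcal W/N$ implies both $\eta\to0$ and $s=0$. Equation (2) then predicts all the probabilities in (a) with vanishing relative error. On regular trees with $\kappa$ proportional to $N\log N$ we have $s>0$, and (b) shows that the prediction fails.

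## Conclusion

For phase nodes on trees with constant branching, the two main predictions of the single-node description have very different ranges of validity. The threshold current is set by the ratio of nodes to peripheral nodes, with an optimal uniform error of order $\kappa^{-2/3}$. The noise-induced rate also depends on the distances between nodes. No shape brings the required coupling below order $N\log N$, although regular trees synchronize as soon as $\kappa\gg N$. Between these scales, the corrected node in Eq. (7) gives the leading correction to the logarithm of the rate.

Theorems 2 and 3 are asymptotic in $N$ and do not contradict the simulations of Refs. [3,4]. For gated nodes, we have treated the mean voltage on finite windows, and the lower bound uses short windows. Whether the stationary rate of their central node obeys an analogue of Eq. (6) remains open.

## Supplementary Material

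### Laplacian Sums on Trees

*Proof of the Lemma.* Apply the link formula for $x\cdot L^+x$ to the projection of the $k$th unit vector. This shows that $L^+_{kk}$ is the sum, over all links, of the squared fraction of nodes on the side not containing $k$.

Write $x_i=n_i/N$. Since $\mathcal W=\sum_{i\ne0}n_i(N-n_i)$, summing over $k$ recovers the classical identity $\operatorname{tr}L^+=\mathcal W/N$ [17]. In particular, $1/\lambda\le\mathcal W/N$. Summing only over peripheral nodes gives

$$\Lambda=\frac1R\sum_{i\ne0}\big[\ell_i(1-x_i)^2+(H-\ell_i)x_i^2\big]=\frac{\mathcal W}N+\frac1R\sum_{i\ne0}(\ell_i-Rn_i)(1-2x_i).$$

By Eq. (4), the last term has modulus at most $2N$.

Call a link *balanced* if both of its sides contain more than $N/\ln N$ nodes. Each balanced link contributes at least $N/(2\ln N)$ to $\mathcal W/N$. The lower bound on $\Lambda$ therefore holds if there are more than $\ln^3N$ of them.

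Otherwise, let $\mathcal C$ consist of their endpoints and a centroid, that is, a node whose removal leaves components of size at most $N/2$. Walk from $k$ towards the centroid until first meeting $\mathcal C$. Every link passed has at least $N(1-1/\ln N)$ nodes on its far side, so

$$L^+_{kk}\ge(1-1/\ln N)^2\operatorname{dist}(k,\mathcal C).$$

At most $3d^j|\mathcal C|$ nodes lie within distance $j$ of $\mathcal C$. Hence all but $o(N)$ nodes lie at distance at least $\log_dN-5\log_d\ln N$. Since $H>N/2$, the lower bound follows.

In a regular tree, $x_i\le d^{-j}$ in generation $j$. Thus $L^+_{kk}\le G+\sum_{j\ge1}d^jd^{-2j}\le G+1$. For any vector $z$, let $\mathcal E_j$ be the sum of its squared increments over the links entering generation $j$. Decomposing $z-z_0$ by generations gives

$$|z-z_0|\le\sum_{j\ge1}(Nd^{-j}\mathcal E_j)^{1/2}\le(N\,z\cdot Lz)^{1/2}.$$

Hence $1/\lambda\le N$. ∎

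### Rare Events for Gated Nodes

*Proof of Theorem 3(a).* Note that $\varepsilon$ is of order $1/N$ and $\sigma^2=O(\varepsilon)$. By the Lemma, $1/\kappa=o(\varepsilon)$.

*Step 1: the corrected node.* Let $\mathsf Q'$ be the law of Eq. (2) with the additional drift $\sigma^2F_2[v]$. Under $\mathsf Q$, Itô's formula gives $\Gamma=\sqrt{\varepsilon/2}\int F_2\,dB+O(\varepsilon)$, and $F_2$ is bounded. Girsanov's theorem then gives

$$d\mathsf Q'/d\mathsf Q=\exp[\Lambda\Gamma/\kappa+O(\varepsilon)].$$

For each real $q$, Jensen's inequality yields

$$\mathbb E_{\mathsf Q}[e^{q\Gamma}\mid A_N]\le\big(\mathbb E_{\mathsf Q}e^{qN\Gamma}/\mathsf Q(A_N)\big)^{1/N}=O(1).$$

Consequently $\mathsf Q'(A_N)/\mathsf Q(A_N)=\mathbb E_{\mathsf Q}[e^{s\Gamma}\mid A_N]+o(1)$, and this ratio stays bounded away from zero and infinity. It remains to prove that $\mathsf P(A_N)/\mathsf Q'(A_N)\to1$.

*Step 2: splitting the noise.* Put $B=p\cdot W/\sqrt H$ and $W^\perp=pW-pB/\sqrt H$. These processes are independent, and $\langle W^\perp\rangle=0$. The mean voltage $v=\langle V\rangle$ has the noise term $\sqrt{2\varepsilon}\,dB$. Its drift differs from that of $\mathsf Q'$ by

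$$\rho=\langle F[V_k]\rangle-F[v]-\sigma^2F_2[v].$$

We will bound $\rho$ in terms of $W^\perp$ alone. With zero initial values, let

$$dz=-\kappa Lz\,dt+\sqrt{2D}\,dW^\perp,\qquad d\zeta=-\kappa L\zeta\,dt+\chi\big(I\,dt+\sqrt{2D/H}\,dB\big).$$

Put $e=PV-z$. Write $[x]_t=(\int_0^t\|x\|^4)^{1/4}$ and $[x]=[x]_T$.

We use Gaussian concentration [18]. If shifting the driving white noise by a function $\phi$ changes a functional by at most $\ell\|\phi\|_{L^2}$, the functional exceeds its mean by $x$ with probability at most $e^{-x^2/2\ell^2}$.

For $[z]$, the mean is $O(\sqrt\varepsilon)$ and $\ell^2=O(\eta\varepsilon)$. Therefore

$$\limsup_N\mathbb E\exp(q[z]^2/\varepsilon)<\infty\quad\text{for every }q. \tag{12}$$

For $[\zeta-\mathbb E\zeta]$, both the mean and $\ell$ are $O((N\kappa)^{-1/2})$, because $\int_0^\infty\|e^{-\kappa Lt}\chi\|^2dt\le1/(2\kappa)$. Also $\|\mathbb E\zeta\|\le I\sqrt{\eta/\kappa}$. Let $\tau$ be the first time that $[\zeta]_t^2$ reaches $M/\kappa$, capped at $T$. For a large enough constant $M$,

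$$\Pr(\tau<T)\le e^{-(a+1)N}. \tag{13}$$

*Step 3: the drift error.* For a scalar path put $|x|_t^2=x(t)^2+\int_0^tx^2$. Gronwall's inequality gives, uniformly in $v$ and at each time $t$,

$$|F'[v]x|\le C|x|_t,\qquad|F''[v](x,\tilde x)|\le C|x|_t|\tilde x|_t .$$

The remainder after the second-order expansion of $F[v+x]$ is at most $C(|x(t)|^3+\int_0^t|x|^3)$.

The first- and second-order changes of the gates solve

$$\dot u^{(1)}=g_uu^{(1)}+g_Vx,$$

$$\dot u^{(2)}=g_uu^{(2)}+\tfrac12g_{VV}x^2+g_{Vu}xu^{(1)}+\tfrac12g_{uu}(u^{(1)},u^{(1)}).$$

The second-order term of $F$ is the last right-hand side with $f$ in place of $g$.

Take $x=z_k$ and average over $k$. The first-order term vanishes. With $J(t,t')=\langle z(t)z(t')\rangle$, each factor $x^2$ becomes $J(t,t)$. Each term containing $u^{(1)}$ becomes an integral of $J(t,t')$ against a bounded kernel. It follows that

$$\big\|\langle F[v+z_k]\rangle-F[v]-\sigma^2F_2[v]\big\|_{L^2}\le C\min\big(\|\Omega\|_{L^2},\,[z]^2+\sigma^2\big), \tag{14}$$

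where

$$\Omega(t)=|J(t,t)-\sigma^2|+\int_0^T|J(t,t')|\,dt'+\langle|z(t)|^3\rangle .$$

The second entry in the minimum uses only the bound on $F''$.

The covariance of $z(t)$ has norm at most $D\eta$ and trace at most $N\sigma^2$. Gaussian moment formulas therefore give

$$\operatorname{Var}J(t,t')\le2D\eta\sigma^2/N,\qquad \mathbb E\langle|z|^3\rangle^2\le C\eta\sigma^4 .$$

Moreover, $Z=z+\zeta-\mathbb E\zeta$ with $z$ and $\zeta$ independent, so

$$|\mathbb EJ(t,t)-\sigma^2|\le\sigma^2e^{-2t/\eta}+D/(H\kappa).$$

Finally, $|\mathbb EJ(t,t')|\le\sigma^2e^{-|t-t'|/\eta}$. Together these bounds show that $\mathbb E\|\Omega\|_{L^2}^2=o(\varepsilon^2)$.

It remains to account for $e$. The difference $e-\zeta$ solves the heat equation on the tree with forcing $P(F[V_k]-F[v])_k$. Young's convolution inequality gives $[e-\zeta]_\tau\le C\eta([z]+[e]_\tau)$, and hence

$$[e]_\tau\le C\big(\eta[z]+\sqrt{M/\kappa}\big).$$

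Since $\langle e\rangle=0$, the bound on $F''$ shows that replacing $z$ by $z+e$ changes $\langle F[v+z_k]\rangle$ by at most $C[e]_\tau([z]+[e]_\tau)$ in $L^2(0,\tau)$. With Eq. (14), this gives

$$\|\rho\|_{L^2(0,\tau)}\le\varepsilon U .$$

Here $U>0$ depends only on $W^\perp$, tends to zero in probability, and satisfies $U\le C(1+[z]^2/\varepsilon)$. By Eq. (12), $\mathbb Ee^{qU}\to1$ for every $q$.

*Step 4: removing the error.* Condition on $W^\perp$. Let $\mathsf P'$ be the law of the corrected node with the further drift $\rho\mathbf 1_{t\le\tau}$. This process coincides with $v$ unless $\tau<T$.

The Girsanov exponent that removes this drift has quadratic variation at most $\varepsilon U^2/2$. Hölder's inequality gives, for $q>1$,

$$\mathsf P'(A_N)\le\mathsf Q'(A_N)^{1-1/q}\,e^{(q-1)\varepsilon U^2/4},$$

and the same inequality with the two laws exchanged.

Choose $q=1/(\varepsilon U)$ and recall that $\mathsf Q'(A_N)\ge e^{-C/\varepsilon}$. We obtain $\mathsf P'(A_N)\le e^{CU}\mathsf Q'(A_N)$, a bound that is trivial when $\varepsilon U\ge1$. For $U\le1$, the exchanged inequality gives $\mathsf P'(A_N)\ge e^{-CU}\mathsf Q'(A_N)$. Averaging over $W^\perp$ and using Eq. (13) proves that $\mathsf P(A_N)/\mathsf Q'(A_N)\to1$. ∎

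### The Hodgkin–Huxley-Type Node

In the model of Ref. [3], $f$ is a positive multiple of $1100\,m^3h(50-V)-20(V+80)$. Each gate obeys $\dot u=\alpha_u(1-u)-\beta_uu$. With $\Theta(x)=x/(1-e^{-x})$, the rates are

$$\alpha_m=1.314\cdot10.3\,\Theta\Big(\frac{V+20.4}{10.3}\Big),\qquad \beta_m=0.0608\cdot11\,\Theta\Big(-\frac{V+25.7}{11}\Big),$$

$$\alpha_h=0.068\cdot11\,\Theta\Big(-\frac{V+114}{11}\Big),\qquad \beta_h=\frac{2.52}{1+e^{-(V+31.8)/13.4}} .$$

*Proof of Theorem 3(b).* By Schilder's theorem and the contraction principle [19], $\mathsf Q$ satisfies a large deviation principle with speed $1/\varepsilon$ and good rate function $\frac14\int_0^T(\dot v-F[v]-R_\infty I)^2dt$. Its infima over $A$ and over the interior of $A$ agree, as one sees by adding a small multiple of $t$ to a path. Hence part (a) applies, and $\mathsf Q(\cdot\mid A)$ concentrates on the compact set of minimizers. It suffices to show that $\Gamma$ is bounded below by a positive constant on this set.

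Comparison with a straight line shows that every rescaled minimizer $\hat v(x)=v(Tx)$ satisfies $\|\hat v'\|_{L^2(0,1)}\le60+CT$. Since it rises by $60$, Cauchy–Schwarz forces $\hat v'\to60$ in $L^2$ as $T\to0$, uniformly over minimizers. On the relevant range $f_{VV}=0$. Also $u=u_0+O(T)$ and $u_2(t)=\frac12\int_0^tg_{VV}+O(T^2)$. Therefore

$$\frac\Gamma T\longrightarrow\frac1{240}\int_{v_0}^{v_0+60}f_u(v,u_0)\cdot\big[g_V(v,u_0)-g_V(v_0,u_0)\big]\,dv .$$

Write $\hat\alpha=\alpha'(v)-\alpha'(v_0)$, and similarly for $\beta$. Up to a positive constant, the integrand is

$$(50-v)\Big[3(1-m_0)\hat\alpha_m+\frac{m_0(1-h_0)}{h_0}\hat\alpha_h-m_0(3\hat\beta_m+\hat\beta_h)\Big].$$

The function $\Theta$ is convex, with $0<\Theta'<\min(1,\Theta)$. Thus $\hat\alpha_m,\hat\alpha_h\ge0$ and $\hat\beta_m\le0.0608$. Also $\hat\beta_h\le2.52/(4\cdot13.4)<0.048$. Since $65\le50-v\le130$, the terms containing $\beta$ contribute at least $-130\cdot60\cdot0.06=-468$.

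On the other hand, $\alpha_m(v_0+60)>13.5$, $\alpha_m(v_0)<0.37$ and $\alpha_m'\le\alpha_m/10.3$. Hence $\int\hat\alpha_m\,dv>10$, and the first term contributes more than $65\cdot\frac94\cdot10>1400$. The limit of $\Gamma/T$ is therefore positive. ∎

## References

1. Lindner, B., García-Ojalvo, J., Neiman, A. & Schimansky-Geier, L. Effects of noise in excitable systems. *Phys. Rep.* **392**, 321–424 (2004).
2. Pikovsky, A., Zaikin, A. & de la Casa, M. A. System size resonance in coupled noisy systems and in the Ising model. *Phys. Rev. Lett.* **88**, 050601 (2002).
3. Kromer, J., Khaledi-Nasab, A., Schimansky-Geier, L. & Neiman, A. B. Emergent stochastic oscillations and signal detection in tree networks of excitable elements. arXiv:1701.01693 (2017).
4. Khaledi-Nasab, A., Kromer, J. A., Schimansky-Geier, L. & Neiman, A. B. Variability of collective dynamics in random tree networks of strongly-coupled stochastic excitable elements. arXiv:1808.02750 (2018).
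5. Khaledi-Nasab, A., Chauhan, K., Tass, P. A. & Neiman, A. B. Information processing in tree networks of excitable elements. *Phys. Rev. E* **103**, 012308 (2021).
6. Ishii, H. & Kori, H. Diffusive coupling facilitates and impedes noise-induced escape in interacting bistable elements. *Sci. Rep.* **14**, 11019 (2024).
7. Ishii, H. & Kori, H. Degree heterogeneity shapes escape mechanisms in networks of diffusively coupled bistable elements. arXiv:2602.24039 (2026).
8. Tabareau, N., Slotine, J.-J. & Pham, Q.-C. How synchronization protects from noise. *PLoS Comput. Biol.* **6**, e1000637 (2010).
9. Barret, F., Bovier, A. & Méléard, S. Uniform estimates for metastable transition times in a coupled bistable system. *Electron. J. Probab.* **15**, 323–345 (2010).
10. Di Gesù, G. & Le Peutrec, D. Small noise spectral gap asymptotics for a large system of nonlinear diffusions. arXiv:1506.04434 (2015).
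11. Berglund, N., Di Gesù, G. & Weber, H. An Eyring–Kramers law for the stochastic Allen–Cahn equation in dimension two. *Electron. J. Probab.* **22**, no. 41 (2017).
12. Bouchet, F. & Reygner, J. Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes. *Ann. Henri Poincaré* **17**, 3499–3532 (2016).
13. The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential. arXiv:2612.22087 (2026).
14. Stratonovich, R. L. *Topics in the Theory of Random Noise*, vol. II (Gordon and Breach, 1967).
15. Janson, S. The Wiener index of simply generated random trees. *Random Struct. Algorithms* **22**, 337–358 (2003).
16. Papanicolaou, G. C., Stroock, D. & Varadhan, S. R. S. Martingale approach to some limit theorems. In *Papers from the Duke Turbulence Conference* (Duke University, 1977).
17. Klein, D. J. & Randić, M. Resistance distance. *J. Math. Chem.* **12**, 81–95 (1993).
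18. Ledoux, M. *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
19. Dembo, A. & Zeitouni, O. *Large Deviations Techniques and Applications*, 2nd edn (Springer, 1998).
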